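# Divergence of Unprojected Quantile Regression with ℓ₁-regularization and Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known learning rates for ℓ₁-regularized quantile regression with Gaussian kernels apply after the output is projected onto a bounded interval. We study how much survives without this step. In every dimension $n\ge2$ we construct one input distribution with bounded density on which the unprojected output diverges in $L^2$ at a polynomial rate, although every label equals 1. This happens for all widths $m^{-\alpha}$ and regularization parameters $m^{-\beta}$ with $0<\alpha<1/n$ and $\beta>n\alpha$, where $m$ is the sample size. For small $\alpha$ the worst-case exponent of divergence is exactly $n\alpha/2$. Under the assumptions of Shi, Huang, Tian and Suykens with Sobolev index $s$, a suitable tuning gives convergence in $L^r$ for $r<(n+2s)/(n+s)$. If $n\ge2$ and $s\ge2048n^3$, all the tunings above diverge on a single distribution for every $r$ beyond this index. By contrast, the suitably tuned RKHS-based scheme converges in $L^2$ without projection when $s>n/2$.

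**Key words and phrases.** Learning theory, Quantile regression, ℓ₁-regularization, Gaussian kernels, Projection operator, Lower bounds

**AMS Subject Classification Numbers:** 68T05, 62J02

## 1 Introduction

This paper concerns the function that ℓ₁-regularized quantile regression actually returns. Let $X\subset\mathbb R^n$ be compact, let $\rho$ be a Borel probability measure on $X\times\mathbb R$ with marginal $\rho_X$, and fix $\tau\in(0,1)$. The conditional $\tau$-quantile function $f_\rho$ minimizes

$$\mathcal E(f)=\int L_\tau(f(x)-y)\,d\rho,\qquad L_\tau(t)=\max\{(1-\tau)t,-\tau t\}.$$

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be the first $m$ terms of an independent sequence with law $\rho$, and let $\mathcal E_{\mathbf z}$ be the empirical version of $\mathcal E$. Write $K^\sigma(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}$, and let $(\mathscr H_\sigma,\|\cdot\|_\sigma)$ be its reproducing kernel Hilbert space (RKHS). The ℓ₁-regularized scheme is the linear program

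$$\hat f_{\mathbf z}\in\arg\min\Big\{\mathcal E_{\mathbf z}(f)+\lambda\Omega(f):\ f=\sum_{i=1}^m\zeta_iK^\sigma(\cdot,x_i)\Big\},\qquad\Omega(f)=\sum_{i=1}^m|\zeta_i|.\tag{1.1}$$

Its RKHS-based counterpart is

$$\tilde f_{\mathbf z}=\arg\min_{f\in\mathscr H_\sigma}\big\{\mathcal E_{\mathbf z}(f)+\lambda'\|f\|_\sigma^2\big\}.\tag{1.2}$$

Rates for (1.2) were obtained in [4, 16] from the self-calibration inequalities of [12]. Shi, Huang, Tian and Suykens [11] used the stepping stone method of [15] to prove essentially the same rates for (1.1), and concluded that the two schemes have almost equal learning ability. Their bounds concern the projection $\pi_B(\hat f_{\mathbf z})=\max\{-B,\min\{B,\hat f_{\mathbf z}\}\}$, a device from [3]. Their experiments measure the squared error of $\hat f_{\mathbf z}$ itself, and their Remark 1 notes that $B$ may grow with $m$. It is therefore natural to ask whether the projection can be removed.

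Later analyses of coefficient regularization [7, 10] keep the projection, as does the refined analysis in [9]. For RKHS regularization with the pinball loss, $L^1$-consistency without projection is proved in [6]. It has long been known that unregularized empirical minimizers can take large values where there are no data; see [5, Chapter 10] and [14, Proposition 3.1]. To our knowledge, no lower bound for (1.1) has been published.

We show that for $n\ge2$ the projection cannot be removed from the $L^2$ theory of (1.1) by any tuning considered in [11], even if one asks only for consistency. For large smoothness we also find the exact index $r<2$ at which $L^r$ convergence turns into divergence. Missing data do not explain the failure: it persists when $\lambda\gg1/m$, and the large values then occur on regions containing many sample points.

The cause is a long-range effect. On a small cluster of inputs, Gaussians centred in the cluster fit a constant to high accuracy only with large coefficients. It can be cheaper to borrow the tail of a tall bump placed on a light cluster nearby. We connect polynomially many clusters so that these corrections obey a conservation law, like a flow in a tree with one outlet. The linear program then accumulates all of them in a single bump. Our local coordinates are the orthonormal basis of [13], and the polynomial behaviour of kernels on small clusters is familiar from the flat limit [1]. The flow construction is the new ingredient.

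Section 2 states the results. Section 3 builds the distribution and reduces (1.1) to a deterministic problem, which is estimated in Section 4. Section 5 lists open questions, and the Appendix proves three technical lemmas.

## 2 Main Results

We first name the class of distributions treated in [11, Theorem 1].

**Definition 1.** *For $s>0$, $p\in(0,\infty]$ and $q>1$, the class $\mathcal P(s,p,q)$ consists of the distributions with the following properties.*

*(a) $f_\rho$ is the restriction of a function in $H^s(\mathbb R^n)\cap L^\infty(\mathbb R^n)$, and $\rho_X$ has a density in $L^2(X)$.*

*(b) There are $C,M>0$ with $\int|y|^\ell d\rho(y|x)\le C\ell!M^\ell$ for all $\ell\in\mathbb N$ and $x\in X$.*

*(c) For almost every $x$ there are $0<a_x\le1$ and $b_x>0$ such that, for $0\le t\le a_x$, both $(f_\rho(x)-t,f_\rho(x))$ and $(f_\rho(x),f_\rho(x)+t)$ have conditional probability at least $b_xt^{q-1}$. Moreover $(b_xa_x^{q-1})^{-1}\in L^p_{\rho_X}$.*

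For $X$ in the unit ball, [11, Theorem 2] treats $\sigma=m^{-\alpha}$ and $\lambda=m^{-\beta}$ with $0<\alpha<1/n$ and $\beta>(n+s)\alpha$. Its best bound for the projected error in $L^{pq/(p+1)}_{\rho_X}$ is $O(m^{\delta-s\alpha/q})$ for every $\delta>0$. This is obtained at

$$\alpha=\frac1{n+(2-\theta)s},\qquad\beta=(n+2s)\alpha,\qquad\theta=\min\Big\{\frac2q,\frac p{p+1}\Big\}.\tag{2.1}$$

We allow a wider range of parameters.

**Definition 2.** *A sequence of parameters is an admissible tuning if $\sigma=m^{-\alpha+o(1)}$ and $\lambda=m^{-\beta+o(1)}$ for some $0<\alpha<1/n$ and $\beta>n\alpha$. We associate with it the positive numbers*

$$a=\frac{\min\{\beta,1\}-n\alpha}2,\qquad b=\frac{\beta-n\alpha}2,\qquad v=\min\Big\{n\alpha,\frac{a^2}{512n^2b}\Big\}.$$

All results below hold for every minimizer in (1.1).

**Theorem 1.** *Let $n\ge2$ and $X=[0,n^{-1/2}]^n$. There is a marginal $\rho_X$ with bounded density such that, when $y\equiv1$, the following holds almost surely. For every admissible tuning, every $u\in[0,v]$ and every $\delta>0$,*

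$$\rho_X\big\{|\hat f_{\mathbf z}|\ge m^{a+u-\delta}\big\}\ge m^{-2a-u-\delta}\quad\text{for all large }m.\tag{2.2}$$

*In particular, $\|\hat f_{\mathbf z}-1\|_{L^2_{\rho_X}}\ge m^{v/2-o(1)}\to\infty$.*

The exceptional null set does not depend on the tuning, so the tuning may be chosen from the data. The next result limits the speed of divergence.

**Theorem 2.** *Let $\rho_X$ be any distribution on the unit ball of $\mathbb R^n$ and let $y\equiv1$. For each deterministic admissible tuning, almost surely*

$$\|\hat f_{\mathbf z}-1\|_{L^2_{\rho_X}}=O\big(\sigma^{-n/2}\sqrt{\log m}\big).$$

Thus, for $n\ge2$, the worst-case exponent on constant data is exactly $n\alpha/2$ whenever $512n^3\alpha b\le a^2$. For fixed $\beta$ this holds for all small $\alpha$. It also holds at the tuning (2.1) when $s\ge2048n^3$, since there $b=s\alpha$ and $a\ge s\alpha/2$.

We next identify the norms in which the unprojected output can converge. Put

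$$r_s=\frac{n+2s}{n+s}=2-\frac n{n+s}.$$

**Theorem 3.** *Let $s>0$, $p\in(0,\infty]$ and $q>1$.*

*(i) Let $\rho\in\mathcal P(s,p,q)$ and $\sigma=m^{-\alpha}$ with $0<\alpha<1/(2n+6s)$. Take $\lambda=\sigma^{n+2s}$ and $\lambda'=\sigma^{n+s}$. Almost surely, $\|\hat f_{\mathbf z}-f_\rho\|_{L^r_{\rho_X}}$ tends to zero at a polynomial rate for $1\le r<r_s$. The same is true of $\|\tilde f_{\mathbf z}-f_\rho\|_{L^r_{\rho_X}}$ for $1\le r<1+2s/n$.*

*(ii) Let $n\ge2$. There is a $\rho\in\mathcal P(s,p,q)$, with bounded outputs and the marginal of Theorem 1, such that almost surely (2.2) holds for every admissible tuning. If $s\ge2048n^3$, then almost surely, for every admissible tuning and every $r>r_s$, the error $\|\hat f_{\mathbf z}-f_\rho\|_{L^r_{\rho_X}}$ tends to infinity at a polynomial rate.*

For $n\ge2$ and $s>n/2$, this separates the two schemes on one distribution. In $L^2_{\rho_X}$, scheme (1.2) converges with a suitable tuning, while (1.1) diverges with every admissible one.

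**Remark 1.** Inequality (2.2) also limits the growth of the projection level in [11, Remark 1]. Take $n\ge2$, $q=2$, $p=\infty$, any $s>0$ and the tuning (2.1). The rate of [11] is then $m^{-a+o(1)}$ with $a=s/(2n+2s)$. For the distribution in Theorem 3(ii) and $B=m^t$ with $0<t\le a$, the case $u=0$ gives

$$\|\pi_B(\hat f_{\mathbf z})-f_\rho\|_{L^2_{\rho_X}}\ge B\,m^{-a-o(1)}.$$

So any polynomial growth of $B$ in this range is paid for in full.

## 3 Framework of Divergence Analysis

Throughout the construction $n\ge2$.

### 3.1 Islands and networks

A network depends on $\epsilon\in(0,1]$, nominal parameters $m_0,\sigma_0,\lambda_0$ and an integer $L\ge1$. Set

$$V=L^n,\quad\nu=\max\{\lambda_0,1/m_0\},\quad A=(\sigma_0^n/\nu)^{1/2},\quad\Lambda=(\sigma_0^n/\lambda_0)^{1/2},$$

$$c=A^{-1/2},\qquad g=\exp\Big\{-\frac{(\log A)^2}{128n^2\log\Lambda}\Big\},\qquad h=m_0^{-\epsilon^3/4}.$$

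We call the parameters *regular* if $m_0$ exceeds a threshold depending on $n$ and $\epsilon$, and

$$A>1,\qquad\lambda_0\ge m_0^{-1/\epsilon},\qquad\max\{V,m_0^\epsilon\}\le g^{-1/4},\qquad Vm_0^{2\epsilon}\le\sigma_0^{-n}.\tag{3.1}$$

Since $\Lambda\ge A$, regular parameters satisfy

$$A\ge g^{-128n^2}\ge m_0^{512n^2\epsilon},\qquad c^{1/2}\le g^{128},\qquad V^3g\le m_0^{-\epsilon}\le h.\tag{3.2}$$

In this subsection the unit of length is $\sigma_0$.

Suppose $0<w<1$ and $\lambda_0w^{-2}\le\mu\le\sigma_0^nw^{2n}$. Let $k$ be the least positive even integer with $\eta:=(\lambda_0/\mu)^{1/(2k)}\ge w$. An *island* with centre $z$, mass $\mu$ and floor $w$ is the box

$$z+[-\eta,\eta]\times[-\eta^{1+1/(2k)},\eta^{1+1/(2k)}]^{n-1},$$

carrying the mass $\mu$ uniformly. We identify islands with their centres. The *order* of the island is $k$, its *price* is $\kappa_z=\sqrt{\lambda_0\mu}$, and its *gap* is $g_z=\eta^{1/(2k)}$.

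We have $w\le\eta\le w^{1/2}$. The upper bound follows from $\mu\ge\lambda_0w^{-2}$ if $k=2$, and from the minimality of $k$ otherwise. Hence the density of the island in the original coordinates is at most 1, and

$$k\le\frac{\log(\mu/\lambda_0)}{\log(1/w)},\qquad\log\frac1{g_z}=\frac{\log^2(1/\eta)}{\log(\mu/\lambda_0)}\ge\frac{\log^2(1/w)}{4\log(\mu/\lambda_0)}.\tag{3.3}$$

For a multi-index $\gamma$, the maximum of $|(x-z)^\gamma|$ on the island is $\eta^k\omega_{z,\gamma}$, where

$$\omega_{z,\gamma}=\eta^{|\gamma|-k+(|\gamma|-\gamma_1)/(2k)}.$$

We call the mode $(z,\gamma)$ *low* if $|\gamma|<k$, *critical* if $\gamma=(k,0,\dots,0)$, and *high* otherwise. In these three cases, respectively,

$$\omega_{z,\gamma}\ge1/g_z,\qquad\omega_{z,\gamma}=1,\qquad\omega_{z,\gamma}\le g_z.\tag{3.4}$$

We use four kinds of island. Put $\mu_S=\sigma_0^nm_0^{-2n\epsilon}$, $\kappa=\sqrt{\lambda_0\mu_S}$ and $c_T=c^{3/2}m_0^{(n+1)\epsilon}/h$.

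| kind | mass | floor | price | gap at most |
|---|---|---|---|---|
| source | $\mu_S$ | $m_0^{-\epsilon}$ | $\kappa$ | $h$ |
| node | $c\mu_S$ | $c^{1/(2n)}$ | $\kappa c^{1/2}$ | $g$ |
| link | $c^3g^2\mu_S$ | $c^{1/(2n)}$ | $\kappa c^{3/2}g$ | $g$ |
| terminal | $\nu m_0^{2\epsilon}$ | $m_0^{-\epsilon}$ | $\kappa c^{1/2}c_Th$ | $h$ |

By (3.2), the mass of a link is $\nu c^{-1}g^2m_0^{-2n\epsilon}\ge\nu c^{-1/2}\ge\nu m_0^{2\epsilon}$. It follows that each row satisfies the conditions on $(\mu,w)$. The last column follows from (3.3), which also shows that every order is at most $\epsilon^{-2}$. Moreover $c^{3/2}\le c_T\le c$.

To place the islands, define $D$ and $D_T$ by $e^{-D^2/2}=c$ and $e^{-D_T^2/2}=c_T$. Both are of order $\sqrt{\log m_0}$. Choose an orthonormal basis $\mathbf e_1,\dots,\mathbf e_n$ whose vectors all have first coordinate $n^{-1/2}$, and write $[\mathbf j]=D\sum_ij_i\mathbf e_i$. Let $\mathcal N$ be the set of $\mathbf j\in\{0,2,\dots,4L\}^n$ for which $j_1=0$ or $j_2,\dots,j_n$ are all divisible by 4. This set is connected by steps of length 2. Fix a spanning tree of such steps, rooted at $0$. The *network* consists of:

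- a node at $[\mathbf j]$ for each $\mathbf j\in\mathcal N$;
- a link at the midpoint of each tree edge, *adjacent* to the two end nodes;
- for each $\mathbf j\in\{4,8,\dots,4L\}^n$, a source at $[\mathbf j]+(1+\sqrt{3/2})D\mathbf e_2$ and a link at $[\mathbf j]+D\mathbf e_2$, which is adjacent to this source and to the node $[\mathbf j]$;
- the terminal $T=-D_T\mathbf e_1$, adjacent to the root.

There are $V$ sources and $O(V)$ islands. Nodes and sources together are called *vertices*.

Nonadjacent islands are at distance at least $\sqrt2D$. Indeed, nodes and links occupy distinct points of $[\mathbb Z^n]$, and two of them are at distance $D$ only if they are adjacent. A source is at distance at least $(3-\sqrt{3/2})D$ from every island except its link. Finally, the squared distance from $T$ to any island other than the root is at least $D_T^2+D^2$.

We attach to the network a *halo*, namely the cube $T+[2,3]^n$ with uniform mass $1/m_0$.

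A simpler object is needed only for Theorem 3(ii). If $m_0^{1+3\epsilon}\lambda_0\le1$, a *noisy cube* is a set $z+[-m_0^{-\epsilon},m_0^{-\epsilon}]^n$ with uniform mass $1/m_0$. It has its own halo $z+[2,3]^n$ of mass $1/m_0$. By (3.2), halos and noisy cubes have density at most 1.

### 3.2 The distribution

To each $\iota\in\mathbb N^5$ we assign the parameters

$$\epsilon=1/\iota_1,\quad m_0=2^{\iota_2},\quad\sigma_0=e^{-\iota_3/\iota_2},\quad\lambda_0=2^{-\iota_4},\quad L=2^{\iota_5-1}.$$

Since $\sum_\iota|\iota|^{-6}<\infty$, one half of $X$ contains disjoint cubes $X_\iota$ with sides proportional to $|\iota|^{-6}$. For each regular $\iota$, lay a grid of spacing $L\sigma_0(\log m_0)^2$ in the concentric cube of half the side. Put translates of the network at half of the grid points. Put noisy cubes at the others, if they are defined.

All these sets are disjoint and carry density at most 1. Spread the remaining mass uniformly on the other half of $X$. This defines $\rho_X$, which has bounded density.

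We consider two labellings. The *constant labelling* is $y\equiv1$.

For the *noisy labelling*, fix $s$ and $q$. For each $k$ choose a smooth function supported in $[-2,2]^n$ and equal to $x_1^k$ on $[-1,1]^n$. Transport it to each source of order $k$ in $X_\iota$ by the coordinatewise affine map from $[-1,1]^n$ onto that source. Let $F_\iota$ be the sum of these disjointly supported functions.

The derivatives of $F_\iota$ of order $j$ are $O((\sigma_0m_0^{-2\epsilon})^{-j})$. By interpolation,

$$\|F_\iota\|_{H^s}+\|F_\iota\|_\infty\le C_\epsilon(\sigma_0m_0^{-2\epsilon})^{-s}$$

with $C_\epsilon\ge1$ depending only on $n,s,\epsilon$. Define

$$f_\rho=1+\sum_\iota\vartheta_\iota F_\iota,\qquad\vartheta_\iota=C_\epsilon^{-1}|\iota|^{-6}(\sigma_0m_0^{-2\epsilon})^s.$$

The series converges in $H^s\cap L^\infty$.

Let $y=f_\rho(x)+\varsigma(x)W$, where $\varsigma=e^{-\iota_2^2}$ on the islands in $X_\iota$ and $\varsigma=1$ elsewhere. The variable $W$ is independent of $x$ and satisfies

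$$\Pr(-t<W<0)=\tau t^{q-1},\qquad\Pr(0<W<t)=(1-\tau)t^{q-1},\qquad0\le t\le1.$$

Condition (c) holds with $a_x=\varsigma(x)$ and $b_xa_x^{q-1}=\min\{\tau,1-\tau\}$. So $\rho\in\mathcal P(s,p,q)$ for every $p$.

We say that $(m,\sigma,\lambda)$ *matches* a regular index $\iota$ if

$$m_0\le m<2m_0,\qquad\lambda_0\le\lambda<2\lambda_0,\qquad|\log(\sigma/\sigma_0)|\le1/\iota_2.$$

Until Section 4.4 we fix $\epsilon$, assume such a match, and take $m$ large. Constants $C$ depend only on $n,\tau,\epsilon,s,q$. We write $S\lesssim S'$ for $S\le C(\log m)^CS'$.

A regular index has $|\iota|\le C(\log m)^2$. Therefore the number $U$ of networks in $X_\iota$ satisfies

$$U\gtrsim\sigma_0^{-n}/V\ge m_0^{2\epsilon}.\tag{3.5}$$

Let $J=8\epsilon^{-2}$. By Markov's inequality for polynomials, there is an integer $N=N(n,J)$ with the following property:

**(P)** If a box is divided into $N^n$ congruent subboxes, every polynomial of degree at most $J$ has modulus at least half its supremum on the box throughout one of the subboxes.

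For a noisy cube, let $j\ge1$ be the largest integer with $m_0^{-2\epsilon j}\ge m_0^{1+\epsilon}\lambda_0$. Then $j\le J$. Fix points $\bar x_1,\dots,\bar x_Q\in(-1,1)^n$ that are unisolvent for polynomials of degree at most $j$, and let $\bar y_i$ be the value of $1+x_1^j/2$ at $\bar x_i$.

Choose small disjoint neighbourhoods of the pairs $(\bar x_i,\bar y_i)$, depending only on $n$ and $j$. For any choice of one point from each, we require that the inverse Vandermonde matrix be uniformly bounded, and that the coefficient of $x_1^j$ in the interpolating polynomial be at least $1/4$. The noisy cube is *good* if its halo contains no sample point and, after rescaling to $[-1,1]^n$, its sample consists of exactly one pair in each neighbourhood.

**Lemma 1.** *Almost surely, the following hold for all large $m$ and all regular $\iota$ with $\iota_1=1/\epsilon$ and $m_0\le m<2m_0$.*

*(a) Each of the $N^n$ subboxes of each island in $X_\iota$ has empirical mass between half and twice its mass.*

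*(b) At least $U/C$ networks in $X_\iota$ have no sample point in their halo.*

*(c) Under the noisy labelling, if $X_\iota$ contains noisy cubes, then at least $U/C$ of them are good.*

We work on this event from now on.

### 3.3 Reduction to a deterministic problem

We now take the actual width $\sigma$ as the unit of length. This dilates the picture of Section 3.1 by a factor $1+O(1/\log m)$. For each $z$, the functions

$$\phi_{z,\gamma}(x)=\frac{(x-z)^\gamma}{\sqrt{\gamma!}}e^{-|x-z|^2/2},\qquad\gamma\in\mathbb N_0^n,$$

form an orthonormal basis of the Gaussian RKHS on $\mathbb R^n$ [13].

Fix a network whose halo contains no sample point. Vectors are indexed by its modes $(z,\gamma)$ with $|\gamma|\le J$, and a star denotes the critical mode of an island. Let $G$ be the Gram matrix of the corresponding functions $\phi_{z,\gamma}$. Its diagonal blocks are identity matrices.

**Lemma 2.** *The entries of $G$ between distinct islands satisfy the following bounds.*

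| pair of islands | absolute value of entry |
|---|---|
| adjacent node and link | $\lesssim c$ |
| adjacent source and link | $\lesssim c^{3/2}$ |
| terminal and root | $\lesssim c_T$ |
| terminal and any other island | $\lesssim c\,c_T$ |
| any other pair | $\lesssim c^2$ |

*In the first three rows, the entry between the two critical modes does not depend on the pair. Its values $c_0,c_1,c_2$ satisfy $c_0\gtrsim c$, $c_1\gtrsim c^{3/2}$ and $c_2\gtrsim c_T$.*

On each island, expand $f_\rho=\sum_\gamma d_{z,\gamma}\phi_{z,\gamma}$ using the Taylor series of $f_\rho(x)e^{|x-z|^2/2}$. Let $\Delta$ be the common value of $d_z^*$ at the sources. Their order $k$ is even, so

$$C^{-1}(1+\vartheta_\iota\eta^{-k})\le\Delta\le C(1+\vartheta_\iota\eta^{-k}).$$

Here $\eta^{-k}=\Lambda m_0^{-n\epsilon}$, and we read $\vartheta_\iota=0$ for the constant labelling. All entries of $d$ are $O(\Delta)$, and $\kappa V\Delta\le C$. For the noisy labelling,

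$$\Delta\gtrsim1+\sigma^s\Lambda m^{-(n+2s)\epsilon}.\tag{3.6}$$

For a vector $\xi$, define its residual $R=G\xi-d$ and its cost

$$\Phi(\xi)=\sum_{z,\gamma}\kappa_z\Big(\frac{|\xi_{z,\gamma}|}{\omega_{z,\gamma}}+\omega_{z,\gamma}|R_{z,\gamma}|\Big).$$

The *amplitudes* of $\hat f_{\mathbf z}=\sum_i\zeta_iK(\cdot,x_i)$ are $\hat\xi_{z,\gamma}=\sum\zeta_i\phi_{z,\gamma}(x_i)$, where the sum runs over the sample points in the island $z$.

**Lemma 3.** *On the network and its halo, $\hat f_{\mathbf z}=\sum\hat\xi_{z,\gamma}\phi_{z,\gamma}+O(\lambda/m)$. Moreover, for every $\xi$ with $\Phi(\xi)\le1$,*

$$\Phi(\hat\xi)\le C\Phi(\xi)+C\lambda/m.$$

## 4 Flow Estimates

Paying for the critical mode of each source separately would cost about $\kappa V\Delta$. We show that sending all the corrections to the terminal is much cheaper, and that every cheap solution has a large terminal amplitude.

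### 4.1 Bounding the cost

**Proposition 1.** $\Phi(\hat\xi)\lesssim h\kappa V\Delta$.

*Proof.* We construct a competitor $\xi$. For a node $z=[\mathbf j]$ put $\chi_z=(-1)^{(j_1+\dots+j_n)/2}$. Neighbouring nodes have opposite signs, and $\chi_z=1$ at nodes carrying a source. Let $V_z$ be the number of sources attached to the subtree rooted at $z$. We assign the critical amplitudes

- $\Delta/c_1$ to each link adjacent to a source;
- $-\chi_zV_z\Delta/c_1$ to the link joining a node $z$ to its parent;
- $-V\Delta c_0/(c_1c_2)$ to the terminal.

At a source, the adjacent link contributes exactly $\Delta$ to $(G\xi)_z^*$. At a node $z$, the links to its children and to its source together contribute $\chi_zV_z\Delta c_0/c_1$. This is cancelled by the link to its parent, or by the terminal if $z$ is the root.

Set all high amplitudes, and the critical amplitudes of vertices, to zero. Choose the low amplitudes so that all low residuals vanish. This is possible because the low block of $G$ differs from the identity by a matrix with absolute row sums $\lesssim Vc$.

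By Lemma 2, the critical amplitudes contribute $\lesssim S:=V^2\Delta c^{-1/2}$ to any entry of $(G-I)\xi$. Hence the low amplitudes are $\lesssim S$, and they contribute $\lesssim VcS$ to any entry of $(G-I)\xi$. At a vertex, the critical amplitudes of nonadjacent islands contribute $\lesssim V^2\Delta c^{1/2}$. By (3.2), the last two bounds are at most

$$V^3c^{1/2}\Delta\le h\Delta.$$

We now add up the costs, using $R=\xi+(G-I)\xi-d$ and (3.4).

At a source, every entry of $(G-I)\xi-d$ is $\lesssim\Delta$, and the critical entry is $\lesssim h\Delta$. Thus the low amplitudes and high residuals are $\lesssim\Delta$, and their weights are at most $h\kappa$. The sources cost $\lesssim h\kappa V\Delta$ in total.

At a node, the critical residual is $\lesssim\Delta$, while the low amplitudes and high residuals are $\lesssim S$. The nodes therefore cost

$$\lesssim V\kappa c^{1/2}(\Delta+gS)=(c^{1/2}+V^2g)\kappa V\Delta.$$

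At a link, all amplitudes and residuals are $\lesssim V\Delta c^{-3/2}$, and the nonzero ones have weight at most the price. The links cost $\lesssim Vg\cdot\kappa V\Delta$ in total. At the terminal the corresponding bound is $V\Delta/(c^{1/2}c_T)$, so its cost is $\lesssim h\kappa V\Delta$.

By (3.2), $\Phi(\xi)\lesssim h\kappa V\Delta$, and in particular $\Phi(\xi)\le1$. Lemma 3 finishes the proof, because $\lambda/m\le Ch\kappa V\Delta$. □

### 4.2 Bounding the terminal amplitude

**Proposition 2.** *We have*

$$|\hat\xi_T^*|\gtrsim V\Delta A\,m^{-(n+2)\epsilon}\qquad\text{and}\qquad\sum_{z\ne T}\sum_\gamma|\hat\xi_{z,\gamma}|\lesssim V\Delta A^{4/5}.$$

*Proof.* Write $\xi=\hat\xi$. Put $t_z=c^{3/2}$ for $z\ne T$, put $t_T=c^{1/2}c_T$, and let $\|\xi\|=\sum t_z|\xi_{z,\gamma}|$. Lemma 2 gives

$$\|(G-I)\xi\|\lesssim Vc\,\|\xi\|.\tag{4.1}$$

The table of islands shows that $t_z\le\kappa_z/(\kappa g_z)$ and $t_z\le\kappa_z/(\kappa g)$ for every $z$. By (3.4) and Proposition 1,

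$$\|R_{\rm low}\|+\|\xi_{\rm high}\|\lesssim hV\Delta,\qquad\|\xi_{\rm crit}\|\lesssim hV\Delta/g.$$

Now use $\xi_{\rm low}=(R+d-(G-I)\xi)_{\rm low}$ together with (4.1) and $\|d\|\le Cc^{3/2}V\Delta$. The term $Vc\|\xi_{\rm low}\|$ is absorbed into the left side. Since $Vc\le g$, we obtain

$$\|\xi_{\rm low}\|+\|\xi_{\rm high}\|\lesssim hV\Delta,\qquad\|\xi\|\lesssim V\Delta/g.\tag{4.2}$$

The second assertion follows, because $c^{-3/2}/g\le A^{3/4+1/512}$.

For the first assertion we test the residual against a potential on the vertices. Let $\psi_z=1$ at sources and $\psi_z=-\chi_zc_1/c_0$ at nodes, so that $|\psi_z|\lesssim\kappa_z/\kappa$. Regard $\psi$ as a vector supported on the critical modes of vertices, and let $\Psi=G\psi$. Then

$$\langle\psi,d\rangle=\langle\Psi,\xi\rangle-\langle\psi,R\rangle.\tag{4.3}$$

On the left, the sources contribute $V\Delta$ and the nodes contribute $\lesssim c^{1/2}V\Delta$ in absolute value. So the left side is at least $V\Delta/2$. On the right, $|\langle\psi,R\rangle|\lesssim\Phi(\xi)/\kappa\lesssim hV\Delta$.

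Lemma 2 gives three bounds for the entries of $\Psi$.

- At the critical mode of a vertex, $|\Psi_z^*|\lesssim|\psi_z|+Vc^2\lesssim\kappa_z/\kappa$.
- At the critical mode of a link, the contributions of the two adjacent vertices are $c_1$ and $-c_1$, and they cancel exactly. Thus $|\Psi_z^*|\lesssim Vc^2\le c^{3/2}g=\kappa_z/\kappa$.
- At every other mode, $|\Psi_{z,\gamma}|\lesssim t_z$. Indeed, the bound is $Vc^2$ at a vertex, by orthogonality within the island. It is $c^{1/2}c+c^{3/2}+Vc^2$ at a link, and $c^{1/2}c_T+Vcc_T$ at the terminal.

The first two groups contribute $\lesssim\Phi(\xi)/\kappa$ to $\langle\Psi,\xi\rangle$. The noncritical modes are controlled by (4.2). Only the critical mode of the terminal remains, so (4.3) yields

$$V\Delta\lesssim hV\Delta+t_T|\xi_T^*|.$$

As $h$ is a negative power of $m_0$, the first term on the right is absorbed. Finally, $1/t_T=hAm_0^{-(n+1)\epsilon}\ge Am^{-(n+2)\epsilon}$. □

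### 4.3 Bounding the tails

**Proposition 3.** *Under either labelling,*

$$\rho_X\big\{|\hat f_{\mathbf z}|\ge V\Delta A\,m^{-(n+4)\epsilon}\big\}\gtrsim\frac1{VA^2}.$$

*Proof.* Consider a network with an unsampled halo, and let $f_T=\sum_\gamma\hat\xi_{T,\gamma}\phi_{T,\gamma}$. This is $e^{-|x-T|^2/2}$ times a polynomial of degree at most $J$. We apply (P) and the equivalence of norms on such polynomials.

If $\lambda_0<1/m_0$, then $|f_T|\ge|\hat\xi_T^*|/C$ on a fixed fraction of the halo, and the halo has mass $\nu$.

If $\lambda_0\ge1/m_0$, then the terminal has $\eta^k=m_0^{-\epsilon}$. So $|f_T|\ge m^{-\epsilon}|\hat\xi_T^*|/C$ on a fixed fraction of the terminal, which has mass at least $\nu$.

In both cases $|f_T|\gtrsim V\Delta Am^{-(n+3)\epsilon}$ on a set of mass at least $\nu/C$. Since $|\phi_{z,\gamma}|\le1$, Lemma 3 and Proposition 2 give $|\hat f_{\mathbf z}-f_T|\lesssim V\Delta A^{4/5}$ there. By (3.2), this is smaller by a power of $m$. Summing over the networks in Lemma 1(b) gives mass $\gtrsim U\nu\gtrsim1/(VA^2)$. □

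**Proposition 4.** *Under the noisy labelling, if $L=1$ and $m_0^{1+3\epsilon}\lambda_0\le1$, then*

$$\rho_X\big\{|\hat f_{\mathbf z}|\ge(m\lambda)^{-1/2}m^{-2\epsilon}\big\}\gtrsim\frac1{m\sigma^n}.$$

*Proof.* Take a good cube with centre $z$, and put $\eta=m_0^{-\epsilon}$. The kernel matrix of its $Q$ points dominates the matrix $\big(\sum_{|\gamma|\le j}\phi_{z,\gamma}(x_i)\phi_{z,\gamma}(x_l)\big)_{i,l}$. Its least eigenvalue is therefore at least $\eta^{2j}/C$.

Suppose the absolute residuals of $\hat f_{\mathbf z}$ at these points have sum $E>0$. They can be removed by changing the $Q$ coefficients by at most $C\eta^{-2j}E$ in ℓ₁-norm. This lowers the loss on the cube by at least $\min\{\tau,1-\tau\}E/m$. All other sample points are at distance at least $\log m$, so the rest of the objective rises by at most

$$C\big(\lambda+e^{-(\log m)^2/2}\big)\eta^{-2j}E\le Cm^{-1-\epsilon}E.$$

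This contradicts optimality. Hence $\hat f_{\mathbf z}$ interpolates the $Q$ labels.

By the truncation estimate (6.1) of the Appendix, $\hat f_{\mathbf z}=\sum_{|\gamma|\le J}\xi_\gamma\phi_{z,\gamma}+O(\lambda/m)$ on the cube and its halo, for some vector $\xi$. At the sample points of the cube,

$$y_i=\sum_{|\gamma|\le j}\xi_\gamma\frac{(x_i-z)^\gamma}{\sqrt{\gamma!}}+O\big(\eta^{j+1}|\xi|_\infty\big)+o(1).$$

Rescale to $[-1,1]^n$ and read off the coefficient of $x_1^j$ in the interpolating polynomial. This gives $1/4\le C\eta^j|\xi|_\infty+o(1)$.

By (P), it follows that $|\hat f_{\mathbf z}|\ge\eta^{-j}/C$ on a fixed fraction of the halo. The maximality of $j$ gives $\eta^{-j}\ge(m_0\lambda_0)^{-1/2}m_0^{-3\epsilon/2}$. We conclude by Lemma 1(c) and (3.5). □

### 4.4 Proofs of main results

*Proof of Theorem 1.* Intersect the events of Lemma 1 over $\epsilon=1,1/2,\dots$. Given an admissible tuning and $u\in[0,v]$, take $\epsilon$ small. For each $m$, choose nominal parameters matching $(m,\sigma,\lambda)$, and choose $L$ with $V=m^{(u-3\epsilon)_++o(1)}$. Then

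$$A=m^{a+o(1)},\qquad\Lambda=m^{b+o(1)},\qquad g^{-1/4}=m^{a^2/(512n^2b)+o(1)}.$$

So (3.1) holds for large $m$. Since $\Delta\ge1/C$ and $\epsilon$ is arbitrarily small, Proposition 3 gives (2.2). Taking $u=v$ gives the $L^2$ bound. □

*Proof of Theorem 3(ii).* We use the noisy labelling. The preceding proof gives (2.2) again. With (3.6) and $u=v$ it gives more:

$$\int|\hat f_{\mathbf z}-f_\rho|^rd\rho_X\ge m^{\Gamma-o(1)},\qquad\Gamma=(r-1)v-(2-r)a+r(b-s\alpha)_+.$$

Let $s\ge2048n^3$. By monotonicity of norms we may assume $r_s<r<2$. The inequality $r>r_s$ says that $\varrho:=(r-1)n-(2-r)s$ is positive.

Suppose first that $b\le3a$. Then $a^2/(512n^2b)\ge na/s$, so $v\ge n\min\{\alpha,a/s\}$. If $a\le s\alpha$, this gives $\Gamma\ge\varrho a/s>0$. If $a>s\alpha$, then $b\ge a$ gives

$$\Gamma\ge(r-1)n\alpha-(2-r)a+r(a-s\alpha)=\varrho\alpha+2(r-1)(a-s\alpha)>0.$$

Suppose now that $b>3a$. Then $\beta>1$, so Proposition 4 applies for small $\epsilon$. Here $(m\lambda)^{-1/2}=m^{b-a+o(1)}$ and $m\sigma^n=m^{2a+o(1)}$. The integral is therefore at least $m^{r(b-a)-2a-o(1)}$, and $r(b-a)>2a$. □

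The upper bounds use the stepping stone argument of [11, 15] in the following form. For every $F\in\mathscr H_\sigma$,

$$\mathcal E_{\mathbf z}(\hat f_{\mathbf z})+\lambda\Omega(\hat f_{\mathbf z})\le\mathcal E_{\mathbf z}(F)+\sqrt{2\lambda}\,\|F\|_\sigma.\tag{4.4}$$

Indeed, by the dual problem [11, (3.5)], the solution of (1.2) is a kernel expansion whose coefficients are at most $1/(2\lambda'm)$ in modulus. So the left side of (4.4) is at most $\mathcal E_{\mathbf z}(F)+\lambda'\|F\|_\sigma^2+\lambda/(2\lambda')$, and we minimize over $\lambda'$. We also use $\|f\|_\infty\le\|f\|_\sigma\le\Omega(f)$. In the next two proofs we return to the original coordinates, and constants may depend on $\rho$.

*Proof of Theorem 2.* Let $F=(2\pi\sigma^2)^{-n/2}\int_{|t|\le2}K^\sigma(\cdot,t)\,dt$. Then $0\le F\le1$ and $\|F\|_\sigma^2\le C\sigma^{-n}$. On the unit ball, $1-F$ is smaller than every power of $1/m$. With $E=\sqrt{\lambda\sigma^{-n}}$ and $f=\hat f_{\mathbf z}-F$, inequality (4.4) gives

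$$\frac1m\sum_i|f(x_i)|\le CE,\qquad\Omega(\hat f_{\mathbf z})+\|f\|_\infty\le CE/\lambda.$$

Consequently $\frac1m\sum_if(x_i)^2\le CE^2/\lambda=C\sigma^{-n}$. Also

$$\|\hat f_{\mathbf z}\|_\sigma^2=\sum_i\zeta_if(x_i)+\langle\hat f_{\mathbf z},F\rangle_\sigma\le Cm\sigma^{-n}+\|\hat f_{\mathbf z}\|_\sigma\|F\|_\sigma,$$

so $\|f\|_\sigma^2\le Cm\sigma^{-n}$.

Let $\Sigma$ and $\Sigma_m$ be the true and empirical uncentred covariance operators of a distribution on the unit ball of a separable Hilbert space. By [8, Lemma 3.6], if $\frac9m\log\frac m\delta\le t\le\|\Sigma\|$, then $\Sigma+t\preceq2(\Sigma_m+t)$ with confidence $1-\delta$. For $t>\|\Sigma\|$ this inequality is trivial. Applying it to the vectors $K^\sigma(\cdot,x_i)$ with $\delta=m^{-2}$ gives

$$\|f\|_{L^2_{\rho_X}}^2\le\frac2m\sum_if(x_i)^2+\frac{27\log m}m\|f\|_\sigma^2\le C\sigma^{-n}\log m.$$

The Borel–Cantelli lemma completes the proof. □

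*Proof of Theorem 3(i).* By [11, Lemma 2], applied with regularization parameter $\sigma^{n+s}$, there is an $F\in\mathscr H_\sigma$ with

$$\mathcal E(F)-\mathcal E(f_\rho)\le C\sigma^s,\qquad\|F\|_\sigma^2\le C\sigma^{-n}.$$

Almost surely $\mathcal E_{\mathbf z}(0)\le C$ for large $m$. Then $F$, $\hat f_{\mathbf z}$ and $\tilde f_{\mathbf z}$ all lie in the ball of $\mathscr H_\sigma$ of radius $C/\lambda$.

On this ball, the standard Rademacher bound for Lipschitz losses [2] gives, with confidence $1-m^{-2}$,

$$\sup_f\big|(\mathcal E-\mathcal E_{\mathbf z})(f)-(\mathcal E-\mathcal E_{\mathbf z})(0)\big|\le C\lambda^{-1}\sqrt{\log m/m}\le C\sigma^s.$$

The last step uses $\alpha(n+3s)<1/2$. Combining this with (4.4) and (1.2), we find that almost surely, for large $m$,

$$\mathcal E(\hat f_{\mathbf z})-\mathcal E(f_\rho)+\lambda\Omega(\hat f_{\mathbf z})\le C\sigma^s,\qquad\mathcal E(\tilde f_{\mathbf z})-\mathcal E(f_\rho)+\lambda'\|\tilde f_{\mathbf z}\|_\sigma^2\le C\sigma^s.$$

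In particular, $\|\hat f_{\mathbf z}\|_\infty\le C\sigma^{-n-s}$ and $\|\tilde f_{\mathbf z}\|_\infty\le C\sigma^{-n/2}$.

Let $f$ be either estimator. By conditions (a) and (b), there is a constant $B_0\ge\|f_\rho\|_\infty$ such that any prediction $t$ with $|t|>B_0$ has conditional excess risk at least $\min\{\tau,1-\tau\}|t|/2$. Conditional excess risks are nonnegative, so

$$\int_{|f|>B_0}|f-f_\rho|^rd\rho_X\le C\|f\|_\infty^{r-1}\sigma^s.$$

In the stated ranges of $r$, the right side is bounded by a positive power of $\sigma$.

Finally, let $f_0$ equal $f$ where $|f|\le B_0$, and $f_\rho$ elsewhere. It is bounded and has excess risk at most $C\sigma^s$. The self-calibration inequality [11, Proposition 2] bounds $\|f_0-f_\rho\|_{L^{pq/(p+1)}_{\rho_X}}$ by a constant times the $q$-th root of the excess risk. Since $f_0-f_\rho$ is uniformly bounded, it tends to zero polynomially in every $L^r_{\rho_X}$ with $r<\infty$. □

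## 5 Conclusion

The agreement between the ℓ₁-regularized and RKHS-based schemes found in [11] depends on the projection. For $n\ge2$, the unprojected ℓ₁ output can diverge in $L^2$ under every admissible tuning, and for $s\ge2048n^3$ its critical index is $(n+2s)/(n+s)$. Several questions remain.

- We have not optimized the constant $2048n^3$. For smaller $s$, inclusion of the classes shows that the critical index lies between $r_s$ and $r_{2048n^3}<2$. Its exact value there, and the behaviour at $r=r_s$, are open.
- The network needs a second direction in which to attach its sources. Our lower bounds do not cover $n=1$, nor parameters outside Definition 2, such as exponentially small $\lambda$.
- Our input density is not bounded below, and the noise level varies with $x$. Both features are allowed in [11, Theorems 1 and 2]. It would be interesting to find the weakest condition on the distribution that excludes the flow.

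## 6 Appendix

*Proof of Lemma 1.* Every subbox has expected count at least $m^{2\epsilon}/C$, and there are polynomially many subboxes. By Chernoff's bound, (a) fails with probability at most $m^C\exp(-m^{2\epsilon}/C)$.

For (b) and (c), first let the sample size be Poisson with mean $m$. The events at different grid points are then independent. Each has probability at least $1/C$, since every halo and noisy cube has expected count between 1 and 2, and $W$ has support $[-1,1]$. So the required counts fail with probability at most $e^{-U/C}$. Conditioning on the sample size being $m$ multiplies this bound by at most $e\sqrt m$.

Only $O((\log m)^C)$ indices are involved for each $m$. Now (3.5) and the Borel–Cantelli lemma give the result. □

*Proof of Lemma 2.* We have $\sum_\gamma t^\gamma\phi_{z,\gamma}/\sqrt{\gamma!}=e^{|t|^2/2}K(\cdot,z+t)$. Taking inner products gives

$$\sum_{\gamma,\gamma'}\frac{t^\gamma(t')^{\gamma'}}{\sqrt{\gamma!\gamma'!}}\langle\phi_{0,\gamma},\phi_{z,\gamma'}\rangle=\exp\Big\{-\frac{|z|^2}2+z\cdot t-z\cdot t'+t\cdot t'\Big\}.$$

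So each entry of $G$ is $e^{-|z|^2/2}$ times a polynomial of degree at most $2J$ in the displacement $z$. The upper bounds follow from the distances in Section 3.1. The dilation changes $D^2$ and $D_T^2$ only by $O(1)$.

For critical modes of even orders $k$ and $k'$, the polynomial depends only on $z_1$, is even, and has leading term $z_1^{k+k'}/\sqrt{k!k'!}$. Adjacent islands differ by a multiple of some $\mathbf e_i$, so $|z_1|=|z|/\sqrt n$. Hence the entry depends only on the two orders and the distance. Since $|z_1|\to\infty$, the polynomial is at least 1 for large $m$. □

*Proof of Lemma 3.* Every island and every noisy cube has diameter at most $Cm^{-\epsilon/2}$. For $x$ in such a set with centre $z$,

$$\Big\|K(\cdot,x)-\sum_{|\gamma|\le J}\phi_{z,\gamma}(x)\phi_{z,\gamma}\Big\|\le|x-z|^{J+1}\le Cm^{-4/\epsilon},\tag{6.1}$$

in the RKHS norm.

Let $f$ be an expansion over the sample points of the network, with amplitudes $\xi$ and $\Omega(f)\le C/\lambda$. Since $\lambda\ge m^{-1/\epsilon}$, estimate (6.1) shows that $f$ is within $O(\lambda/m)$ of $\sum\xi_{z,\gamma}\phi_{z,\gamma}$ in the RKHS norm, and hence uniformly. The Taylor remainder of $f_\rho$ and the noise are also $O(\lambda/m)$ on each island. A second use of (6.1) then gives, for $x_i$ in the island $z$,

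$$f(x_i)-y_i=\sum_{|\gamma|\le J}R_{z,\gamma}\phi_{z,\gamma}(x_i)+O(\lambda/m).$$

Rescale the island to $[-1,1]^n$. The sum is a factor $1+o(1)$ times a polynomial whose coefficients are comparable in modulus to $\eta^k\omega_{z,\gamma}|R_{z,\gamma}|$. Note that $\mu\eta^k=\kappa_z$. By (P), Lemma 1(a) and the equivalence of norms, the contribution of the island to $\mathcal E_{\mathbf z}(f)$ is comparable to

$$\kappa_z\sum_\gamma\omega_{z,\gamma}|R_{z,\gamma}|,$$

up to an additive $O(\lambda/m)$.

For the penalty, we have $|\phi_{z,\gamma}|\le C\eta^k\omega_{z,\gamma}$ on the island, and $\kappa_z\eta^k=\lambda_0$. Hence

$$\sum_{z,\gamma}\kappa_z|\xi_{z,\gamma}|/\omega_{z,\gamma}\le C\lambda\Omega(f).$$

Conversely, by (P) and Lemma 1(a), the maximum modulus of a polynomial of degree at most $J$ over the sample points of an island is at least half its supremum there. By the Hahn–Banach theorem, every linear functional on these polynomials is a combination of evaluations at those points, with ℓ₁-norm at most twice the norm of the functional. Thus any vector $\xi$ is the amplitude vector of an expansion $f^\xi$ over the sample points of the network with

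$$\lambda\Omega(f^\xi)\le C\sum_{z,\gamma}\kappa_z|\xi_{z,\gamma}|/\omega_{z,\gamma}.$$

In particular, $\Omega(f^\xi)\le C/\lambda$ when $\Phi(\xi)\le1$.

Since the labels are bounded, comparison with the zero function gives $\Omega(\hat f_{\mathbf z})\le C/\lambda$. The halo is unsampled, so every sample point outside the network is at distance at least $\log m$ from the network and its halo. The terms of $\hat f_{\mathbf z}$ centred at those points contribute $O(\lambda/m)$ there. This proves the first assertion.

For the second, replace the part of $\hat f_{\mathbf z}$ centred in the network by $f^\xi$. The loss outside the network changes by $O(\lambda/m)$, and the objective in (1.1) cannot decrease. The comparisons above now give $\Phi(\hat\xi)\le C\Phi(\xi)+C\lambda/m$. □
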